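\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\eps}{\epsilon}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Attribute Privacy: A Short Proof for the Gaussian Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A statistic computed on a dataset can reveal confidential properties of the dataset as a whole. Zhang, Ohrimenko and Cummings formalized this risk as attribute privacy and showed that a variant of the Gaussian Mechanism protects against it. Their proof reduces to the classical analysis of Gaussian noise in differential privacy, which rests on a tail estimate for the privacy loss. We give a self-contained proof that needs no tail estimate. Adding two instances of $e^t\ge 1+t$ gives a pointwise inequality among three Gaussian densities, and the privacy guarantee is the integral of that inequality. The mechanism and its constant $\sqrt{2\log(1.25/\delta)}$ are unchanged. The proof gives $(\eps,\delta)$-privacy for all $0<\eps\le1$ and $0<\delta<1$, which includes the whole range of the classical analysis. It also gives an explicit guarantee for every larger $\eps$, where $(\eps,\delta)$-privacy itself eventually fails.
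\end{abstract}

\section{Introduction}

Differential privacy \cite{DMNS06} limits what a released statistic says about any one record. A data owner may also have secrets that belong to no single record. A lender that publishes its average loan size, for instance, may not want competitors to deduce the average credit score of its customers. Zhang, Ohrimenko and Cummings \cite{ZOC20} introduced \emph{dataset attribute privacy} to protect secrets of this kind.

This paper concerns their main privacy theorem \cite[Theorem~1]{ZOC20}. It applies when the query answer, given the secret, is Gaussian with a variance that does not depend on the secret. Their mechanism adds enough Gaussian noise to bring the total standard deviation up to $c\Delta/\eps$, where $c=\sqrt{2\log(1.25/\delta)}$ and $\Delta$ bounds the effect of the secret on the mean. The theorem says that the result is $(\eps,\delta)$-private. It is immediate that the outputs under two secrets are Gaussians with a common variance and nearby means. The work lies in comparing these two Gaussians, and for that step \cite{ZOC20} appeals to the Gaussian Mechanism theorem of differential privacy \cite[Theorem~A.1]{DR14}.

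\subsection{Our Contributions}

\paragraph{A proof from one pointwise inequality.}
Let $\varphi$ be the standard normal density. For $\eps\le1$ and $0\le\mu\le\eps/c$ we show that
\begin{equation}\label{eq.intro}
\varphi(x)\;\le\; e^{\eps}\,\varphi(x+\mu)+\delta\,\varphi(x-c)\qquad\text{for every }x\in\mathbb{R}.
\end{equation}
Integrating \eqref{eq.intro} over a set of outputs gives the privacy inequality. The only analytic tool behind \eqref{eq.intro} is $e^t\ge1+t$, and the only integral whose value we use is $\int\varphi=1$. The complete proof is in Section~\ref{s.mech}. It quotes no result from the privacy literature.

\paragraph{The scope of the theorem.}
The proof in \cite{ZOC20} uses two conditions that are not printed in the theorem. The first is $\eps<1$, a hypothesis of \cite[Theorem~A.1]{DR14}. The second is that the query is Gaussian given each \emph{secret}, even when a secret is a set of values. We state the hypotheses explicitly and prove the theorem wherever that argument applies. We also go beyond both conditions: Theorem~\ref{thm.main} has a conclusion for every $\eps>0$, and Corollary~\ref{cor.sets} treats set-valued secrets under which the query is not Gaussian. Two examples in Section~\ref{s.beyond} show that neither condition can simply be deleted. We do not revisit the other mechanisms of \cite{ZOC20}.

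\subsection{Related work}

Chen and Ohrimenko \cite{CO23} extend the mechanism of \cite{ZOC20} to vector-valued queries, again following the analysis of \cite{DR14}. Pierquin \textit{et al.}~\cite{PBTB23} and Yang \textit{et al.}~\cite{YDZ26} treat Gaussian priors under a R\'enyi version of the privacy definition.

The usual way to compare two Gaussians is through the tail of the privacy loss. Dwork and Roth \cite{DR14} bound a two-sided tail using Mills' ratio. The shortest proof of their calibration that we know uses the one-sided condition found in \cite{LP14,Vin20}; a recent write-up is in \cite{CZ26}. That proof splits the outputs according to whether the privacy loss exceeds $\eps$, computes the law of the loss, and passes to the worst shift. It then applies the estimate $P(\cN(0,1)>t)\le\frac12e^{-t^2/2}$ at $t=c-\eps/(2c)$ and checks the constant. The estimate needs its own proof, and the factor $\frac12$, which the plain Chernoff bound lacks, is needed to reach $\eps=1$. The estimate also requires $t\ge0$, so the corner $2c^2<\eps\le1$, where $\delta$ is close to $1$, needs a further argument. Our proof replaces everything before the check of the constant by one inequality and has no exceptional corner. Balle and Wang \cite{BW18} determine the exact privacy parameters in terms of the normal distribution function. Recovering the constant $c$ from their formula still requires estimating that function. The failure of the classical calibration for large $\eps$ is known \cite{BW18,Zha19}.

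Two earlier ideas are close to ours. Canonne, Kamath and Steinke \cite[Proposition~12]{CKS20} convert R\'enyi guarantees to $(\eps,\delta)$ guarantees through a pointwise bound by an exponential of the privacy loss. Inequality \eqref{eq.convex} below is a non-optimized bound of that type, at R\'enyi order $1+c/\mu$, and the shift by $c$ is the familiar exponential tilting. Their conversion and the formula for the R\'enyi divergence of Gaussians together imply our bound, so we claim no quantitative improvement. Liu, Selvi and Wiesemann \cite[Lemma~B.5]{LSW26} prove privacy of a different mechanism, with mixture noise, by dominating a density pointwise up to a residual Gaussian component. Our contribution is the direct derivation of \eqref{eq.intro}, which reaches the classical constant with no divergence, conversion theorem or optimization.

\section{Preliminaries}

\textbf{Pufferfish Privacy.}
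A Pufferfish framework \cite{KM14} is a triple $(S,\cQ,\Theta)$. The elements of $S$ are statements about a random dataset $X$, called secrets. The set $\cQ\subseteq S\times S$ lists the pairs that an observer should be unable to tell apart, and $\Theta$ lists the candidate distributions of $X$.

We call a secret \emph{admissible} under $\theta\in\Theta$ if conditioning on it is defined. This covers secrets of positive probability. It also covers secrets of the form $g(X)=u$ when the model specifies a regular conditional distribution given $g(X)$, as in Section~\ref{s.example}. All conditioning below is on admissible secrets.

\begin{definition}[$(\eps,\delta)$-Pufferfish Privacy \cite{KM14,ZOC20}]
A mechanism $\cM$ is $(\eps,\delta)$-Pufferfish private for $(S,\cQ,\Theta)$ if
\[
P(\cM(X)\in T\mid s,\theta)\le e^{\eps}P(\cM(X)\in T\mid s',\theta)+\delta
\]
whenever $\theta\in\Theta$, the pair $(s,s')\in\cQ$ is admissible under $\theta$, and $T$ is measurable.
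\end{definition}

Throughout, $\eps>0$, $0<\delta<1$, logarithms are natural, and $\varphi(x)=e^{-x^2/2}/\sqrt{2\pi}$. A Gaussian of variance zero is a point mass.

\section{Attribute Privacy Definitions}

\paragraph{Data model.}
The dataset is a matrix $X=[X_1,\ldots,X_m]$ with $n$ i.i.d.\ rows and one column per attribute. The columns indexed by $C\subseteq[m]$ are sensitive. For each $i\in C$ the owner wants to hide a summary $g_i(X_i)$, while answering a real-valued query $F(X)$.

\begin{definition}[Dataset Attribute Privacy \cite{ZOC20}]
For each $i\in C$, fix a family of sets $\cU^i_a$ of possible values of $g_i$, and let $s^i_a$ be the secret $g_i(X_i)\in\cU^i_a$. Let $S$ consist of these secrets, let $\cQ$ consist of all pairs $(s^i_a,s^i_b)$ with a common $i$, and let $\Theta$ be a class of distributions of $X$. A mechanism is \emph{$(\eps,\delta)$-dataset attribute private} if it is $(\eps,\delta)$-Pufferfish private for this triple.
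\end{definition}

\section{The Gaussian Mechanism for Dataset Attribute Privacy}

We work under the Gaussian assumption of \cite[Section~4]{ZOC20}, in the form in which it is used in the proof there.
\begin{quote}
\textbf{(G)} For each $i\in C$ and $\theta\in\Theta$, the law of $F(X)$ given a secret $s^i_a$ is Gaussian, with a variance $v_{i,\theta}$ that does not depend on $a$.
\end{quote}
In \cite{ZOC20} the number $v_{i,\theta}$ is written $\mathrm{Var}(F(X)\mid g_i(X_i),\theta)$. Section~\ref{s.mech} gives the mechanism and the whole privacy proof. The remaining two subsections discuss and illustrate the hypotheses.

\subsection{Attribute-Private Gaussian Mechanism}\label{s.mech}

The sensitivity of $F$ to attribute $i$, assumed finite, is
\[
\Delta_iF=\sup_{\theta\in\Theta}\ \sup_{(s^i_a,s^i_b)\in\cQ}\bigl|\E[F(X)\mid s^i_a,\theta]-\E[F(X)\mid s^i_b,\theta]\bigr|.
\]
Algorithm~\ref{alg.apgm} is the mechanism of \cite{ZOC20}, with its loop over $C$ written as a maximum.

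\begin{algorithm}[ht]
\caption{Attribute-Private Gaussian Mechanism \cite{ZOC20}}\label{alg.apgm}
\begin{algorithmic}
\State \textbf{Input:} $X$, $F$, $\{g_i\}_{i\in C}$, $(S,\cQ,\Theta)$, $\eps$, $\delta$.
\State Set $c=\sqrt{2\log(1.25/\delta)}$.
\State Set $\sigma^2=\max\bigl\{0,\ \max_{i\in C}\bigl[(c\Delta_iF/\eps)^2-\inf_{\theta\in\Theta}v_{i,\theta}\bigr]\bigr\}$.
\State Draw $Z\sim\cN(0,\sigma^2)$ independently of $X$ and return $\cM(X)=F(X)+Z$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm.main}
Under \textup{(G)}, Algorithm~\ref{alg.apgm} is $(\eps,\delta)$-dataset attribute private for all $0<\eps\le1$ and $0<\delta<1$. More generally, for every $\eps>0$ it is $(\eps,\delta_*)$-dataset attribute private, where
\[
\delta_*=\frac{\eps}{c^2+\eps}\,e^{(\eps-c^2)/2}.
\]
\end{theorem}

The idea is that a Gaussian density times an exponential is a multiple of a shifted Gaussian density. We bound the constant $1$ by an average of two exponentials. One shifts the output density under the first secret to the density under the second. The other shifts it by $c$ in the opposite direction, with a weight of at most $\delta_*$.

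\begin{proof}
Fix $\theta\in\Theta$ and an admissible pair $(s^i_a,s^i_b)\in\cQ$. By (G), the output has laws $\cN(m_a,\tau^2)$ and $\cN(m_b,\tau^2)$ under the two secrets, where
\[
|m_a-m_b|\le\Delta_iF\qquad\text{and}\qquad\tau^2=v_{i,\theta}+\sigma^2\ge(c\Delta_iF/\eps)^2 .
\]
If $\tau=0$, the two laws coincide. Otherwise relabel the outputs by $w\mapsto\pm(w-m_a)/\tau$, choosing the sign so that the two densities become $\varphi(x)$ and $\varphi(x+\mu)$ with $\mu=|m_a-m_b|/\tau$. Note that $0\le c\mu\le\eps$.

Since $e^t\ge1+t$, every real $y$ satisfies
\begin{equation}\label{eq.convex}
c+\mu\;=\;c(1-\mu y)+\mu(1+cy)\;\le\;c\,e^{-\mu y}+\mu\,e^{cy}.
\end{equation}
Take $y=x-c+\mu/2$. Expanding the squares shows that $e^{-\mu y}\varphi(x)=e^{c\mu}\varphi(x+\mu)$ and $e^{cy}\varphi(x)=e^{(c\mu-c^2)/2}\varphi(x-c)$. Multiplying \eqref{eq.convex} by $\varphi(x)/(c+\mu)$ and then using $c\mu\le\eps$ gives
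\begin{align*}
\varphi(x)&\le\frac{c}{c+\mu}\,e^{c\mu}\,\varphi(x+\mu)+\frac{c\mu}{c^2+c\mu}\,e^{(c\mu-c^2)/2}\,\varphi(x-c)\\
&\le e^{\eps}\,\varphi(x+\mu)+\delta_*\,\varphi(x-c).
\end{align*}
Integrate over any measurable set of outputs. Since $\varphi(x-c)$ has total integral $1$, this proves $(\eps,\delta_*)$-privacy.

Finally, $e^{-c^2/2}=\delta/1.25$ and $c^2>2\log1.25>0.4$. Hence for $\eps\le1$,
\[
\delta_*\le\frac{\sqrt e}{c^2+1}\cdot\frac{\delta}{1.25}\le\frac{\sqrt e}{1.75}\,\delta<\delta.\qedhere
\]
\end{proof}

\subsection{Privacy guarantees under weaker assumptions}\label{s.beyond}

\paragraph{Larger values of $\eps$.}
Theorem~\ref{thm.main} gives $(\eps,\delta)$-privacy whenever $\eps e^{\eps/2}\le1.25(c^2+\eps)$. For example, this holds for all $\eps\le4$ when $\delta\le10^{-5}$. Moreover, the value of $c$ entered only in the last paragraph of the proof. Running the mechanism with $c=\sqrt{2\log(1/\delta)+\eps}$ therefore gives $(\eps,\delta)$-privacy for \emph{every} $\eps>0$, since then $\delta_*\le e^{(\eps-c^2)/2}=\delta$. See \cite{Zha19,Vin20} for other closed forms valid for all $\eps$. With the original $c$ some restriction on $\eps$ is unavoidable, for the same reason as in differential privacy \cite{BW18}.

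In both examples below, $\Theta$ has one element and the dataset is a single record $(X_1,X_2)$. We take $X_2=X_1+W$ with $W\sim\cN(0,1)$ independent of $X_1$, and set $C=\{1\}$, $g_1(X_1)=X_1$ and $F(X)=X_2$. Given any value of $g_1$, the query is then Gaussian with variance~$1$.

\begin{example}
Fix $\delta$ and put $\mu=\eps/c$. Let $X_1$ be uniform on $\{0,\mu\}$, with its two values as the secrets. Then (G) holds, $\Delta_1F=\mu$ and $\sigma=0$. Let $T=(\mu/2,\infty)$. As $\eps\to\infty$ we have $P(\cM(X)\in T\mid X_1=\mu)\to1$, whereas the Chernoff bound gives
\[
e^{\eps}P(\cM(X)\in T\mid X_1=0)\le e^{\eps-\eps^2/(8c^2)}\to0.
\]
So Algorithm~\ref{alg.apgm} is not $(\eps,\delta)$-private once $\eps$ is large enough.
\end{example}

\paragraph{Set-valued secrets.}
Suppose we know only that the query is Gaussian given each \emph{value} of $g_i(X_i)$. Given a set of values, it is a mixture of Gaussians, and (G) may fail. The guarantee still holds if the individual values are also secrets, as when $S$ contains all measurable sets of values.

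\begin{corollary}\label{cor.sets}
Suppose that for all $i\in C$ and $\theta\in\Theta$, the law of $F(X)$ given $g_i(X_i)=u$ is Gaussian with a variance $v_{i,\theta}$ independent of $u$. Suppose also that $g_i(X_i)=u$ is a secret for every $u\in\bigcup_a\cU^i_a$. Then both conclusions of Theorem~\ref{thm.main} hold.
\end{corollary}

\begin{proof}
Fix $\theta$, a measurable set $T$ and an admissible pair $(s^i_a,s^i_b)$, and let $p(u)=P(\cM(X)\in T\mid g_i(X_i)=u,\theta)$. The proof of Theorem~\ref{thm.main} uses (G) only for the two secrets being compared. It thus gives $p(u)\le e^{\eps}p(u')+\delta_*$ for $u\in\cU^i_a$ and $u'\in\cU^i_b$. Average $u$ and $u'$ over the laws of $g_i(X_i)$ given $s^i_a$ and given $s^i_b$, respectively.
\end{proof}

If the individual values are not secrets and (G) fails, the mechanism need not be private at all.

\begin{example}
Fix any $\eps$ and $\delta$. Let $X_1$ be uniform on $\{-L,0,L\}$, and let the only secrets be $X_1=0$ and $X_1\ne0$. The query has mean $0$ under both, so $\Delta_1F=0$ and $\sigma=0$. As $L\to\infty$, the probability that $|\cM(X)|>L/2$ tends to $0$ under the first secret and to $1$ under the second. So $(\eps,\delta)$-privacy fails for large $L$.
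\end{example}

\subsection{Instantiation with Gaussian distributed data}\label{s.example}

We close by checking (G) in the application given in \cite[Section~4.3]{ZOC20}. Under each $\theta$, let the rows be multivariate Gaussian with covariance matrix $V=V(\theta)$, where $V_{ii}>0$ for $i\in C$. Let $F(X)$ be the average of column $j$ and $g_i(X_i)$ the average of column $i$. The secrets are $g_i(X_i)=u$ for $u$ in a set of diameter $d_i$. The two averages are jointly Gaussian. Given $g_i(X_i)=u$, the query is therefore Gaussian, with a variance that does not involve $u$ and a mean that is affine in $u$ with slope $V_{ij}/V_{ii}$. Thus (G) holds, with
\[
v_{i,\theta}=\frac1n\Bigl(V_{jj}-\frac{V_{ij}^2}{V_{ii}}\Bigr)
\qquad\text{and}\qquad
\Delta_iF=d_i\,\sup_{\theta\in\Theta}\frac{|V_{ij}|}{V_{ii}},
\]
and Theorem~\ref{thm.main} applies whenever these sensitivities are finite.

\begin{thebibliography}{DMNS06}

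\bibitem[BW18]{BW18}
B.~Balle and Y.-X. Wang.
Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising.
In \emph{ICML}, 2018. arXiv:1805.06530.

\bibitem[CKS20]{CKS20}
C.~L. Canonne, G.~Kamath, and T.~Steinke.
The discrete Gaussian for differential privacy.
In \emph{NeurIPS}, 2020. arXiv:2004.00010.

\bibitem[CO23]{CO23}
M.~Chen and O.~Ohrimenko.
Protecting global properties of datasets with distribution privacy mechanisms.
In \emph{AISTATS}, 2023. arXiv:2207.08367.

\bibitem[CZ26]{CZ26}
K.~Chen and Q.~Zhu.
Private federated learning for high-dimensional time series.
arXiv:2604.07135, 2026.

\bibitem[DMNS06]{DMNS06}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith.
Calibrating noise to sensitivity in private data analysis.
In \emph{TCC}, 2006.

\bibitem[DR14]{DR14}
C.~Dwork and A.~Roth.
The algorithmic foundations of differential privacy.
\emph{Foundations and Trends in Theoretical Computer Science}, 9(3--4):211--407, 2014.

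\bibitem[KM14]{KM14}
D.~Kifer and A.~Machanavajjhala.
Pufferfish: A framework for mathematical privacy definitions.
\emph{ACM Transactions on Database Systems}, 39(1), 2014.

\bibitem[LP14]{LP14}
J.~Le~Ny and G.~J. Pappas.
Differentially private filtering.
\emph{IEEE Transactions on Automatic Control}, 59(2):341--354, 2014.

\bibitem[LSW26]{LSW26}
H.~Liu, A.~Selvi, and W.~Wiesemann.
Mind the gap: Mixtures of Gaussians in approximate differential privacy.
arXiv:2605.28078, 2026.

\bibitem[PBTB23]{PBTB23}
C.~Pierquin, A.~Bellet, M.~Tommasi, and M.~Boussard.
R\'enyi Pufferfish privacy: General additive noise mechanisms and privacy amplification by iteration.
arXiv:2312.13985, 2023.

\bibitem[Vin20]{Vin20}
S.~A. Vinterbo.
A closed form scale bound for the $(\epsilon,\delta)$-differentially private Gaussian mechanism valid for all privacy regimes.
arXiv:2012.10523, 2020.

\bibitem[YDZ+26]{YDZ26}
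W.~Yang, N.~Ding, Z.~Zhang, Z.~Li, J.~Sun, J.~An, Y.~Liu, and L.~Zhu.
R\'enyi Pufferfish privacy with Gaussian-based priors: From single Gaussian to mixture model.
arXiv:2604.23649, 2026.

\bibitem[Z+19]{Zha19}
J.~Zhao et al.
Reviewing and improving the Gaussian mechanism for differential privacy.
arXiv:1911.12060, 2019.

\bibitem[ZOC20]{ZOC20}
W.~Zhang, O.~Ohrimenko, and R.~Cummings.
Attribute privacy: Framework and mechanisms.
arXiv:2009.04013, 2020.

\end{thebibliography}

\end{document}
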